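# The Mixing Set with Few Distinct Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider mixing sets with $m$ rows,
$$s+C_a z_t\ge b_t\quad (t\in I_a,\ 1\le a\le k),\qquad s\ge 0,\qquad z\text{ integer},$$
in which the number $k$ of distinct capacities is fixed and no divisibility is assumed. We determine the exponent of $m$ in the worst-case size of a linear extended formulation of the convex hull. If the data are rational with $L$-bit numerators and denominators, then $\mathcal O(m^{\lceil k/2\rceil}L^k)$ variables and constraints suffice. Conversely, some instances with $L=\mathcal O(\log m)$ require $m^{\lceil k/2\rceil-o(1)}$ inequalities. The lower bound uses no complexity assumption. Thus the linear dependence on $m$ known for divisible capacities extends to two arbitrary capacities, up to a factor $L^2$, and fails for three.

**Keywords:** mixed-integer programming, extension complexity, mixing sets, nonnegative rank.

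## 1 Introduction

Let $C_1,\dots,C_k$ be distinct positive rationals, let $I_1,\dots,I_k$ be disjoint nonempty index sets with $m$ elements in total, and let $b_t$ be rational for every index $t$. We denote by $MIX$ the set of solutions of
$$s+C_a z_t\ge b_t,\quad t\in I_a,\ 1\le a\le k, \tag{1}$$
$$s\ge 0, \tag{2}$$
$$z_t\text{ integer},\quad t\in I_1\cup\dots\cup I_k. \tag{3}$$
The inequalities (1) are the *rows* of the set. Throughout, $L\ge1$ is an integer such that all numerators and denominators of the data have absolute value at most $2^L$. Constants in asymptotic notation may depend on $k$, and logarithms are binary.

An *extended formulation* of a polyhedron is a linear system whose solution set projects onto it. Its *size* is its number of variables and constraints. The *extension complexity* $\operatorname{xc}$ of a polyhedron is the least number of inequalities in an extended formulation, equations not being counted.

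For one capacity, Günlük and Pochet [12] described $\operatorname{conv}(MIX)$, and Miller and Wolsey [18] gave a compact extended formulation. When each capacity divides the next, Zhao and de Farias [21] showed that linear optimization is polynomial. Conforti, Di Summa and Wolsey [5] then obtained an extended formulation of size $\mathcal O(mk)$ for this case; see also Conforti and Zambelli [6]. For unrestricted capacities, Eisenbrand and Rothvoß [9] proved that optimization is NP-hard. Deppert and Jansen [8] gave an algorithm for integer data whose running time depends on the least common multiple of the capacities.

The last question in [5] asks for a compact extended formulation when the capacities are arbitrary but few. For fixed $k$, one can guess a row of least slack for each capacity and apply the vertex bounds for integer hulls in fixed dimension [7, 13]. This leads to polynomial size, but with a factor $m^k$ where the divisible case has $m$. We ask how much of this loss is necessary.

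Our main result, Theorem 10, is that the correct exponent is $\lceil k/2\rceil$. For every fixed $k$ we construct a formulation of size $\mathcal O(m^{\lceil k/2\rceil}L^k)$, and we give instances with polynomially bounded integer data whose extension complexity is at least $m^{\lceil k/2\rceil-o(1)}$.

The formulation is obtained by writing each vertex as a sum of two pieces, each involving half of the capacities (Sections 2 and 3). It combines Gomory's irreducibility property of vertices [11], the geometrically growing boxes of Hayes and Larman [13] and Cook et al. [7], and the meet-in-the-middle idea of Horowitz and Sahni [14].

The lower bound has three steps. We first realize a congruence on $k$ chosen numbers as a face of $\operatorname{conv}(MIX)$ (Section 4). For $k=2\ell-1$, we use this congruence to force $k$ vectors to be values of one polynomial of degree less than $\ell$. The square of such a polynomial is determined by its values at $k$ points, so certain squares become slacks of valid inequalities (Section 5). This use of interpolation is familiar from the multiplication of shared secrets [2]. Finally, we show that the resulting matrix has almost full nonnegative rank (Section 6).

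Squares were used as slacks by Fiorini et al. [10], and superpolynomial bounds for knapsack polytopes appear in [19]. Those bounds do not give the exact exponent needed here. Kwan, Sauermann and Zhao [15] constructed matrices of low rank and almost full nonnegative rank, but their entries are polynomials of growing degree in an inner product, whereas our interpolation step requires degree two. We follow the information-theoretic approach of Braverman and Moitra [4] and Braun and Pokutta [3], with the prefix and suffix conditioning of Barak et al. [1].

We use three standard facts.

- $\operatorname{conv}(MIX)$ is a polyhedron with the same recession cone as (1)–(2) [17]. In particular it is pointed and has dimension $m+1$.
- Extension complexity does not increase on passing to a face or to an affine image.
- Let a matrix record the slacks of some valid inequalities for a polytope $Z$ at some points of $Z$. Then it is a sum of at most $\operatorname{xc}(Z)+1$ nonnegative matrices of rank one [20]. The least number of terms in such a sum is its *nonnegative rank*, written $\operatorname{rk}_+$.

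## 2 The Vertices of conv(MIX)

For $A\subseteq\{1,\dots,k\}$, an *$A$-selection* is a tuple $\tau=(t_a)_{a\in A}$ with $t_a\in I_a$. An *$A$-piece* is a triple $p=(\tau,\sigma,w)$, where $\tau$ is an $A$-selection, $\sigma\in\mathbb R$ and $w\in\mathbb Z^k$. Selections and pieces are *full* if $A=\{1,\dots,k\}$.

A piece $p$ defines a vector $x(p)=(x_0,\dots,x_k)$ and a point $y(p)=(s,z)$. We set $x_0=s=\sigma$ and, for $t\in I_a$,
$$
\begin{aligned}
x_a&=\sigma+C_aw_a-b_{t_a}, & z_t&=w_a+\left\lceil \frac{b_t-b_{t_a}}{C_a}\right\rceil &&\text{if }a\in A,\\
x_a&=\sigma+C_aw_a, & z_t&=w_a &&\text{if }a\notin A.
\end{aligned}\tag{4}
$$
Pieces for disjoint sets are added by joining their selections and adding their components $\sigma$ and $w$. Then $x(p+q)=x(p)+x(q)$ and $y(p+q)=y(p)+y(q)$.

The vectors $x(p)$ of the $\varnothing$-pieces form the group
$$\Gamma=\{(\sigma,\sigma+C_1w_1,\dots,\sigma+C_kw_k):\sigma\in\mathbb R,\ w\in\mathbb Z^k\}.$$
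If $p$ and $p'$ have the same selection, then $x(p)-x(p')\in\Gamma$, and this difference is zero only if $p=p'$.

Absolute values and inequalities between vectors are taken componentwise. We call a vector $x\ge0$ *irreducible* if the only $\gamma\in\Gamma$ with $|\gamma|\le x$ is $\gamma=0$. Since $\Gamma$ contains all multiples of $(1,\dots,1)$, an irreducible vector has a zero component.

**Lemma 1.** *If $p$ is a full piece with $x(p)\ge0$, then $y(p)\in MIX$.*

*Proof.* We have $s=x_0\ge0$, and (4) gives $s+C_az_t-b_t\ge x_a\ge0$ for $t\in I_a$. □

**Lemma 2.** *Every vertex of $\operatorname{conv}(MIX)$ equals $y(p)$ for a full piece $p$ such that $x(p)$ is nonnegative and irreducible.*

*Proof.* Let $(\bar s,\bar z)$ be a vertex. For each $a$, choose a row $t_a\in I_a$ of least slack. Put $\sigma=\bar s$ and $w_a=\bar z_{t_a}$. This defines a full piece $p$ with $x(p)\ge0$.

The choice of $t_a$ and the integrality of $\bar z$ imply
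$$\bar z_t\ge w_a+\lceil (b_t-b_{t_a})/C_a\rceil,\qquad t\in I_a.$$
If this inequality were strict, $\bar z_t$ could be both increased and decreased by one within $MIX$. Hence $(\bar s,\bar z)=y(p)$.

Let $q$ be a $\varnothing$-piece with $|x(q)|\le x(p)$. By Lemma 1, both points $y(p)\pm y(q)$ lie in $MIX$. As $y(p)$ is a vertex, $y(q)=0$, and therefore $x(q)=0$. □

Let $\mathcal R$ be the set of irreducible vectors whose components belong to
$$\{0\}\cup\{2^e: e\in\mathbb Z,\ -4L\le e<kL\}.$$
Each has a zero component, so
$$|\mathcal R|\le (k+1)\big((k+4)L+1\big)^k=\mathcal O(L^k). \tag{5}$$

**Lemma 3.** *If $p$ is a full piece and $x=x(p)$ is nonnegative and irreducible, then $r\le x\le 2r$ for some $r\in\mathcal R$.*

*Proof.* Let $e_0,\dots,e_k$ be the unit vectors. The group $\Gamma$ contains $C_ae_a$ for $a\ge1$. It also contains $e_0$ multiplied by the product of the numerators of the capacities. Irreducibility thus gives $x_j<2^{kL}$ for all $j$.

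Choose $i$ with $x_i=0$. Then $x_j=x_j-x_i$ is an integer combination of at most four numbers of the data, so it is either zero or at least $2^{-4L}$. Obtain $r$ by rounding each positive component of $x$ down to a power of two. Since $r\le x$, the vector $r$ is irreducible. □

## 3 Splitting the Capacities

Let $A=\{1,\dots,\lceil k/2\rceil\}$ and $B=\{1,\dots,k\}\setminus A$. For an $A$-selection $\tau$, write $\beta(\tau)=x((\tau,0,0))$.

Fix $r\in\mathcal R$. Call two $A$-selections $\tau,\tau'$ *close* if
$$|\beta(\tau)-\beta(\tau')+\gamma|\le r/2\quad\text{for some }\gamma\in\Gamma.$$
Choose an inclusionwise maximal family $G_r$ of $A$-selections in which no two distinct members are close. We call its members *centers*.

Every $A$-selection $\tau$ is close to a center. Hence we can choose one center $\kappa$ and one piece $p$ with selection $\tau$ such that
$$|x(p)-\beta(\kappa)|\le r/2. \tag{6}$$
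Let $\mathcal A(r,\kappa)$ be the set of chosen pieces with center $\kappa$. Let $\mathcal B(r,\kappa)$ be the set of all $B$-pieces $q$ satisfying
$$r/2\le x(q)+\beta(\kappa)\le 5r/2. \tag{7}$$

**Lemma 4.** *These sets have the following properties.*

1. *If $p\in\mathcal A(r,\kappa)$ and $q\in\mathcal B(r,\kappa)$, then $y(p)+y(q)\in MIX$.*
2. *Every vertex of $\operatorname{conv}(MIX)$ is such a sum, for some $r\in\mathcal R$ and $\kappa\in G_r$.*
3. *For each $r\in\mathcal R$,*
$$\sum_{\kappa\in G_r}|\mathcal A(r,\kappa)|\le m^{\lceil k/2\rceil},\qquad \sum_{\kappa\in G_r}|\mathcal B(r,\kappa)|\le 4^km^{\lfloor k/2\rfloor}.$$

*Proof.* Conditions (6) and (7) give $x(p+q)\ge0$, so the first statement follows from Lemma 1.

For the second, write the vertex as $y(p^*)$ with $r\le x(p^*)\le2r$, using Lemmas 2 and 3. Let $p\in\mathcal A(r,\kappa)$ be the piece chosen for the restriction to $A$ of the selection of $p^*$. There is a $B$-piece $q$ with $p^*=p+q$. It satisfies (7), because
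$$x(q)+\beta(\kappa)=x(p^*)-\big(x(p)-\beta(\kappa)\big).$$

In the third statement, the first sum is the number of $A$-selections. To bound the second sum, cover the box $[r/2,5r/2]$ by at most $4^k$ boxes with side lengths $r_j/2$. This is possible because $r$ has a zero component.

Suppose that $q\in\mathcal B(r,\kappa)$ and $q'\in\mathcal B(r,\kappa')$ have the same selection, and that $x(q)+\beta(\kappa)$ and $x(q')+\beta(\kappa')$ lie in the same small box. Since $x(q)-x(q')\in\Gamma$, the two centers are close, so $\kappa=\kappa'$. Then $|x(q)-x(q')|\le r/2$, and the irreducibility of $r$ gives $q=q'$. Thus each $B$-selection contributes at most $4^k$ pairs $(\kappa,q)$. □

We attach a variable $\lambda_{r\kappa p}$ to each $p\in\mathcal A(r,\kappa)$ and a variable $\mu_{r\kappa q}$ to each $q\in\mathcal B(r,\kappa)$, and impose
$$(s,z)=(s',z')+\sum_{r,\kappa}\Big(\sum_p\lambda_{r\kappa p}\,y(p)+\sum_q\mu_{r\kappa q}\,y(q)\Big), \tag{8}$$
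$$\sum_p\lambda_{r\kappa p}=\sum_q\mu_{r\kappa q},\qquad r\in\mathcal R,\ \kappa\in G_r, \tag{9}$$
$$\sum_{r,\kappa,p}\lambda_{r\kappa p}=1,\qquad \lambda\ge0,\qquad\mu\ge0, \tag{10}$$
$$s'\ge0,\qquad s'+C_az'_t\ge0,\quad t\in I_a,\ 1\le a\le k. \tag{11}$$

**Lemma 5.** *System (8)–(11) is an extended formulation of $\operatorname{conv}(MIX)$ of size $\mathcal O(m^{\lceil k/2\rceil}L^k)$. For fixed $k$, it can be constructed in polynomial time.*

*Proof.* Take a solution and let $\theta_{r\kappa}$ be the common value of the two sides of (9). If $\theta_{r\kappa}=0$, the pair $(r,\kappa)$ contributes nothing to (8). Otherwise it contributes
$$\sum_{p,q}\frac{\lambda_{r\kappa p}\,\mu_{r\kappa q}}{\theta_{r\kappa}}\,\big(y(p)+y(q)\big).$$
By (10) and Lemma 4, the sum in (8) is therefore a convex combination of points of $MIX$. Conversely, every convex combination of vertices is obtained in this way. Since (11) describes the recession cone, the projection is $\operatorname{conv}(MIX)$. The size bound follows from (5) and Lemma 4.

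For the construction, note that a vector $r\ge 0$ with a zero component fails to be irreducible exactly when some $\gamma\in\Gamma$ with $|\gamma|\le r$ has $w_a\ge1$ for some $a$. Testing this, testing closeness and finding the pieces in (6) are mixed-integer feasibility problems in $k+1$ variables. So is finding the piece $q$, unique if it exists, for a given selection, center and small box. There are polynomially many such problems, and each is solvable in polynomial time by Lenstra's algorithm [16]. □

## 4 Zero Sums on a Face

We turn to the lower bound. Let $N$ be a positive integer, and let numbers $g_t\in\{0,\dots,N-1\}$ be given that are distinct within each $I_a$. For a full selection $\tau$, let $\chi^\tau\in\{0,1\}^m$ be its incidence vector. Define
$$ZS=\operatorname{conv}\{\chi^\tau: g_{t_1}+\dots+g_{t_k}\equiv0\pmod N\}.$$
We associate with these numbers the mixing set with data
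$$C_a=1+(N+a)\,k!,\qquad b_t=P\Big(1+\frac{h_t}{C_a}\Big)\quad(t\in I_a), \tag{12}$$
where $P=C_1\cdots C_k$ and $h_t=\lceil C_ag_t/N\rceil$. All these data are positive integers of magnitude $\mathcal O(N^k)$.

**Lemma 6.** *For the data (12), $ZS$ is an affine image of a face $F$ of $\operatorname{conv}(MIX)$. All points of $F$ satisfy $z\ge0$.*

*Proof.* A prime dividing two capacities $C_a,C_{a'}$ would divide $(a-a')k!$, hence $k!$, which is impossible as $C_a\equiv1\pmod{k!}$. So the capacities are pairwise coprime. Since $C_a>kN$, the numbers $\varepsilon_t=h_t/C_a-g_t/N$ satisfy
$$0\le\varepsilon_t<\frac1{kN}. \tag{13}$$
In particular the $h_t$, $t\in I_a$, are distinct elements of $\{0,\dots,C_a-1\}$. Hence the $b_t$, $t\in I_a$, are distinct modulo $C_a$. They are divisible by every other capacity.

Order $I_a$ cyclically by the residues of the $b_t$ modulo $C_a$. Let $t^+$ be the successor of $t$, and let $\delta_t\in(0,C_a]$ be the length of the arc from the preceding residue to that of $b_t$. These lengths sum to $C_a$. Consider
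$$\phi_a(s)=\sum_{t\in I_a}\delta_t\,\big((s-b_t)\bmod C_a\big).$$
This function increases by $C_a\delta_t$ along the arc ending at $b_t$, and drops by the same amount at $b_t$. It therefore attains its minimum $\phi_a^*$ exactly when $s\equiv b_t\pmod{C_a}$ for some $t\in I_a$.

Write $u_t=s+C_az_t-b_t$. On $MIX$ we have $u_t\ge(s-b_t)\bmod C_a$. This gives the valid inequalities
$$\sum_{t\in I_a}\delta_tu_t\ge\phi_a^*,\qquad 1\le a\le k, \tag{14}$$
which are mixing inequalities in the sense of [12]. Let $F_0$ be the face on which all of them are tight. A point of $MIX$ lies in $F_0$ if and only if every $z_t$ is as small as $s$ allows and, for some full selection $\tau$,
$$s\equiv b_{t_a}\pmod{C_a},\qquad 1\le a\le k. \tag{15}$$
At such a point, $u_{t^+}-u_t+\delta_{t^+}$ equals $C_a$ for $t=t_a$ and zero for the other $t\in I_a$. Hence the affine map $\chi$ defined by
$$\chi_t(s,z)=\frac{u_{t^+}-u_t+\delta_{t^+}}{C_a},\qquad t\in I_a,$$
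sends the point to $\chi^\tau$.

By the Chinese remainder theorem, (15) is equivalent to $s\equiv\sum_ab_{t_a}\pmod P$. Equivalently, $s/P=\sum_a h_{t_a}/C_a-n$ for an integer $n$. Thus the affine function $\psi=s/P-\sum_t\varepsilon_t\chi_t$ takes the value
$$\psi=\frac1N\sum_ag_{t_a}-n.$$
This is a multiple of $1/N$, and it exceeds $-1/N$ by (2) and (13). So $\psi\ge0$ is valid for $F_0$. Let $F$ be the face of $F_0$ on which $\psi=0$.

The selection of any point of $MIX\cap F$ satisfies $\sum_ag_{t_a}\equiv0\pmod N$. Conversely, given a selection with this property, the value $s=P\sum_a\varepsilon_{t_a}\ge0$ with the least feasible $z$ gives a point of $F$. Therefore $\chi(F)=ZS$. Finally, $s<P\le b_t$ on $F$, which forces $z_t>0$. □

## 5 Linearizing a Square

In this section $k=2\ell-1$ with $\ell\ge2$. Given integers $Q\ge2$ and $d\ge1$, put
$$\Delta=Q!,\qquad R=Q\Delta,\qquad U=dQR.$$
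Let $S=S(Q,d)$ be the matrix with entries
$$S_{(\xi,c),x}=(\xi\cdot x-c-\Delta)^2. \tag{16}$$
Its rows are indexed by $\xi\in\{0,\dots,R-1\}^d$ and $c\in\{0,\dots,U-1\}$, and its columns by $x\in\{0,\dots,Q-1\}^d$.

**Lemma 7.** *Let $M\ge2$ be an integer and $K=k^\ell$. There is a polytope $ZS$ as in Section 4, with $|I_a|=(KM)^d$ for all $a$ and $N=(2^\ell KM)^{(\ell-1)d}$, such that*
$$\operatorname{xc}(ZS)+1\ge\operatorname{rk}_+S(M^\ell,d).$$

*Proof.* Let $V=\{0,\dots,KM-1\}^d$ and $I_a=\{a\}\times V$. A full selection is then a sequence $v_1,\dots,v_k\in V$. It has the form $v_a=\varphi(a)$, for a polynomial $\varphi:\mathbb R\to\mathbb R^d$ of degree less than $\ell$, if and only if its $\ell$-th differences vanish:
$$\sum_{j=0}^{\ell}(-1)^j\binom{\ell}{j}v_{i+j}=0,\qquad 1\le i\le\ell-1. \tag{17}$$
Let $E_0,\dots,E_{(\ell-1)d-1}$ be the scalar linear forms on the left of (17), and let $W=2^\ell KM$. For integer vectors with entries of absolute value less than $KM$, we have $|E_e|<W$. Reducing successively modulo $W,W^2,\dots$ shows that, for such vectors, (17) is equivalent to
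$$\sum_eW^eE_e\equiv0\pmod N. \tag{18}$$

The left side of (18) is a sum of integer linear forms, one in each $v_a$. Let $g_{(a,v)}$ be the residue modulo $N$ of the $a$-th form at $v$. If $g_{(a,v)}=g_{(a,v')}$, then the sequence with $v-v'$ in position $a$ and zeros elsewhere satisfies (18), and hence (17). Every position occurs in (17), so $v=v'$. The numbers $g_t$ therefore define a polytope $ZS$, whose vertices correspond to the solutions of (17) in $V^k$.

By Lagrange interpolation there are rationals $\omega_1,\dots,\omega_k$ such that $f(M)=\sum_a\omega_af(a)$ for all polynomials $f$ of degree at most $k-1=2\ell-2$. Consider the linear function
$$\sum_{a=1}^k\sum_{v\in V}\omega_a\,(\xi\cdot v-c-\Delta)^2\,\chi_{(a,v)}.$$
At the vertex corresponding to $\varphi$, its value is $(\xi\cdot\varphi(M)-c-\Delta)^2$. In particular it is nonnegative on $ZS$.

Every $x\in\{0,\dots,M^\ell-1\}^d$ can be expanded as $\sum_{j<\ell}x^{(j)}M^j$ with $x^{(j)}\in\{0,\dots,M-1\}^d$. The polynomial $\varphi(T)=\sum_{j<\ell}x^{(j)}T^j$ satisfies $\varphi(M)=x$, and $\varphi(a)\in V$ for $1\le a\le k$. Thus $S(M^\ell,d)$ is a matrix of slacks of valid inequalities at vertices of $ZS$. □

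## 6 The Nonnegative Rank of (16)

We first treat a single coordinate. Call $(u,y)\in\{0,\dots,Q-1\}\times\mathbb Z$ a *point* and $(\alpha,e)\in\{0,\dots,R-1\}\times\mathbb Z$ a *line*. They are *incident* if $\alpha u+y=e$, and they *conflict* if $\alpha u+y=e+\Delta$. We write $H$ for entropy and $I$ for mutual information.

**Lemma 8.** *Let $\Lambda$ be a random line and $Z$ a random point, both with finite support, that are always incident. Suppose that no line in the support of $\Lambda$ conflicts with a point in the support of $Z$. Then*
$$H(\Lambda\mid Z)+H(Z\mid\Lambda)\le\log(8R).$$

*Proof.* Let $T$ be the matrix, with rows indexed by lines and columns by points, whose entry is $1$ for an incidence, $-1$ for a conflict and $0$ otherwise. Each column has finite support. The inner product of the columns $(u,y)$ and $(u',y')$ is
$$2\nu(y'-y)-\nu(y'-y-\Delta)-\nu(y'-y+\Delta), \tag{19}$$
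where $\nu(j)$ counts the $\alpha\in\{0,\dots,R-1\}$ with $\alpha(u-u')=j$.

Fix $u,y,u'$ and sum the absolute value of (19) over $y'$. If $u'=u$, the sum is $4R$. If $u'\ne u$, then $\nu$ is the indicator function of an arithmetic progression whose step $|u-u'|$ divides $\Delta$. A translation by $\Delta$ changes this function in at most $2\Delta$ places, so the sum is at most $4\Delta$.

The Gram matrix of any finite set of columns thus has absolute row sums at most $4R+4Q\Delta=8R$. Consequently every finite submatrix of $T$ has spectral norm at most $\sqrt{8R}$.

Let $\rho(\lambda,\zeta)$ be the joint distribution of $(\Lambda,Z)$, with marginals $\rho_1,\rho_2$. By hypothesis, $T$ is nonnegative on the product of the supports of the marginals, and equals $1$ on the support of $\rho$. Since $\sqrt{\rho_1}$ and $\sqrt{\rho_2}$ are unit vectors,
$$\sum_{\rho(\lambda,\zeta)>0}\sqrt{\rho_1(\lambda)\rho_2(\zeta)}\le\sum_{\lambda,\zeta}T_{\lambda\zeta}\sqrt{\rho_1(\lambda)\rho_2(\zeta)}\le\sqrt{8R}.$$
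Jensen's inequality now gives
$$H(\Lambda\mid Z)+H(Z\mid\Lambda)=2\,\mathbb E\log\frac{\sqrt{\rho_1(\Lambda)\rho_2(Z)}}{\rho(\Lambda,Z)}\le\log(8R).\qquad\square$$

**Lemma 9.** *For all $Q\ge2$ and $d\ge1$, we have $\operatorname{rk}_+S(Q,d)\ge(Q/8)^d\,U^{-4}$.*

*Proof.* Suppose that $S_{(\xi,c),x}=\sum_{j=1}^nf_j(\xi,c)\,g_j(x)$ with nonnegative functions $f_j,g_j$.

Draw $\xi$ and $x$ independently and uniformly, and set $c=\xi\cdot x$. The corresponding entry of $S$ is $\Delta^2$, so we may then draw $j$ with probability $f_j(\xi,c)g_j(x)/\Delta^2$. Let $\Pi=(j,c)$; it takes at most $nU$ values. We estimate from both sides the quantity
$$\Theta=H(x\mid\xi,\Pi)+H(\xi\mid x,\Pi).$$

*Upper estimate.* Put $Y_i=\sum_{h\ge i}\xi_hx_h$, with $Y_{d+1}=0$. For $1\le i\le d$ define
$$\Lambda_i=(\xi_i,Y_i),\qquad Z_i=(x_i,Y_{i+1}),\qquad W_i=(\Pi,x_{<i},\xi_{>i}).$$
The line $\Lambda_i$ and the point $Z_i$ are always incident.

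Consider two outcomes of positive probability with the same value of $W_i$, and mark the second by primes. They share $(j,c)$, and both $f_j(\xi,c)$ and $g_j(x')$ are positive. Hence $S_{(\xi,c),x'}>0$, that is, $\xi\cdot x'\ne c+\Delta$. Since $x_{<i}=x'_{<i}$ and $\xi_{>i}=\xi'_{>i}$, we have
$$\xi\cdot x'=(c-Y_i)+\xi_ix'_i+Y'_{i+1}.$$
It follows that $\xi_ix'_i+Y'_{i+1}\ne Y_i+\Delta$, so $\Lambda_i$ does not conflict with $Z_i'$. Lemma 8 applies conditionally on each value of $W_i$ and yields
$$H(Z_i\mid\Lambda_i,W_i)+H(\Lambda_i\mid Z_i,W_i)\le\log(8R). \tag{20}$$

The pair $(\Lambda_i,W_i)$ is determined by $(x_{<i},\xi,\Pi)$, because $Y_i=c-\sum_{h<i}\xi_hx_h$. The pair $(Z_i,W_i)$ is determined by $(\xi_{>i},x,\Pi)$. The chain rule therefore gives
$$H(x\mid\xi,\Pi)=\sum_iH(x_i\mid x_{<i},\xi,\Pi)\le\sum_iH(Z_i\mid\Lambda_i,W_i),$$
$$H(\xi\mid x,\Pi)=\sum_iH(\xi_i\mid\xi_{>i},x,\Pi)\le\sum_iH(\Lambda_i\mid Z_i,W_i).$$
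Together with (20), this proves
$$\Theta\le d\log(8R). \tag{21}$$

*Lower estimate.* We have
$$\Theta=H(\xi,x\mid\Pi)-I(\xi;x\mid\Pi)\ge d\log(QR)-\log(nU)-I(\xi;x\mid\Pi). \tag{22}$$
Fix a value $\pi=(j,c)$ of probability $p_\pi>0$. Given $\Pi=\pi$, the pair $(\xi,x)$ has distribution
$$\frac{f_j(\xi,c)\,g_j(x)}{\Delta^2(QR)^d\,p_\pi}\qquad\text{on the set }\{\xi\cdot x=c\}.$$
Let $\Sigma_\pi$ be the sum of $f_j(\xi,c)g_j(x)$ over all pairs $(\xi,x)$, so that $f_j(\xi,c)g_j(x)/\Sigma_\pi$ is a product distribution. Mutual information is at most the relative entropy of the joint distribution with respect to any product distribution. Hence
$$I(\xi;x\mid\Pi=\pi)\le\log\frac{\Sigma_\pi}{\Delta^2(QR)^d\,p_\pi}.$$

The sum of the $\Sigma_\pi$ is at most the sum of all entries of $S$. There are $U(QR)^d$ entries, each at most $(U-1+\Delta)^2\le U^2\Delta^2$. Averaging over $\pi$ and using Jensen's inequality, we obtain
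$$I(\xi;x\mid\Pi)\le\log\frac{\sum_\pi\Sigma_\pi}{\Delta^2(QR)^d}\le3\log U.$$
Now (21) and (22) give $\log n\ge d\log(Q/8)-4\log U$. □

## 7 The Main Result

**Theorem 10.** *Fix $k\ge1$.*

1. *For every set $MIX$ with $m$ rows, $k$ distinct capacities and rational data whose numerators and denominators are bounded by $2^L$, the polyhedron $\operatorname{conv}(MIX)$ has an extended formulation of size $\mathcal O(m^{\lceil k/2\rceil}L^k)$. It can be constructed in polynomial time.*
2. *There is a constant $c_k$ such that, for every sufficiently large $m$, some set $MIX$ with $m$ rows, $k$ distinct capacities and nonnegative integer data at most $m^{c_k}$ satisfies*
$$\operatorname{xc}(\operatorname{conv}(MIX))\ge m^{\lceil k/2\rceil-c_k/\log\log m}.$$

*Consequently $\lceil k/2\rceil$ is the least $\alpha$ for which all such sets have extended formulations of size $\mathcal O(m^\alpha)$ times a fixed polynomial in $L$.*

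*Proof.* The first statement is Lemma 5.

For $k\le2$, the second statement follows from a dimension count. In an extension of a pointed polyhedron, two points with the same slacks differ by a vector of the lineality space, and so have the same projection. The number of inequalities is therefore at least the dimension of the polyhedron, here $m+1$.

Now let $k\ge3$. Set $\ell=\lceil k/2\rceil$, $k'=2\ell-1$ and $K=(k')^\ell$. Choose
$$M=\lfloor(\log m)^{1/(2\ell)}\rfloor,\qquad Q=M^\ell,$$
and let $d$ be the largest integer with $k'(KM)^d\le m-1$. Then $d=\Theta(\log m/\log\log m)$ and $Q\le\sqrt{\log m}$. Hence
$$\log U=\mathcal O(\log d+Q\log Q)=\mathcal O(d).$$

Apply Lemmas 7 and 6 with $k'$ capacities. The resulting mixing set has $k'(KM)^d$ rows. Its data are polynomially bounded in $m$, since $N=(2^\ell KM)^{(\ell-1)d}=m^{\mathcal O(1)}$. By Lemma 9 and the maximality of $d$, the extension complexity of its convex hull is at least
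$$
\begin{aligned}
\Big(\frac Q8\Big)^dU^{-4}-1&=(KM)^{\ell d}\,(8K^\ell)^{-d}\,U^{-4}-1\\
&\ge\Big(\frac{m}{k'KM}\Big)^{\ell}2^{-\mathcal O(d)}-1
\;\ge\; m^{\ell-\mathcal O(1/\log\log m)}.
\end{aligned}
$$

Finally, add rows with right-hand side zero and capacity $1+(N+k)\,k'!$ until there are $m$ rows. At least one row is added, and its capacity is new exactly when $k=k'+1$. So there are now $k$ distinct capacities. Projecting out the new variables gives back the previous set, and the lower bound is preserved.

The last assertion follows because these instances have $L=\mathcal O(\log m)$. □

## 8 Nonnegative Integer Variables

In lot-sizing models the integer variables are usually nonnegative, and this variant is also treated in [5] for divisible capacities. Let $MIX^+=MIX\cap\{z\ge0\}$.

**Corollary 11.** *The second statement of Theorem 10 also holds for $MIX^+$.*

*Proof.* For the data (12), Lemma 6 gives $F\subseteq\operatorname{conv}(MIX^+)\subseteq\operatorname{conv}(MIX)$, so $F$ is a face of $\operatorname{conv}(MIX^+)$. The dimension count and the addition of rows in the proof of Theorem 10 apply unchanged. □

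## 9 Remarks and Open Questions

- For $k\ge3$, the capacities in our instances tend to infinity while their differences stay bounded, so their ratios tend to one. Even nearly equal capacities therefore do not preserve the linear bound of [5].
- The factor $m^k$ is unavoidable if one enumerates vertices. In the proof of Lemma 6, the sets $F_0\cap\{\chi=\chi^\tau\}$ are disjoint nonempty faces, one for each full selection. Hence there are at least $|I_1|\cdots|I_k|$ vertices. For even $k$, sets $I_a$ of equal cardinality and $L=\mathcal O(\log m)$, the size of (8)–(11) is at most the square root of this number, up to a polylogarithmic factor.
- Theorem 10 determines the exponent of $m$ only. Can the loss $m^{\mathcal O(1/\log\log m)}$ in the lower bound be removed, and what is the correct dependence on $L$?
- For $MIX^+$ we have proved only the lower bound. Is its exponent also $\lceil k/2\rceil$?
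- Our lower bound concerns linear formulations. The entries of (16) are squares of affine functions, so this matrix is no obstacle to a small semidefinite formulation. Can semidefinite formulations achieve a smaller exponent?
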